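# A Sharp Threshold for the Universality of Representations Pre-trained on Pooled Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi et al. (2023) observed that contrastive pre-training on a mixture of $T$ tasks gains universality and loses label efficiency. They explained this by comparing two upper bounds in a linear model. We determine how much of this trade-off no method can avoid in a nonlinear version of their data model.

Each task has binary labels and at most $K$ clusters preserved by the transformations. Inside a cluster, two views of an example have maximal correlation at most $\gamma<1$. Pre-training on one such task gives error $O(K/m)$ from $m$ labels. We instead give the learner unlimited unlabeled data from the even mixture, without task identifiers, and take the worst case over task families and finite input spaces.

For $K,T\ge2$ there is a sharp threshold. If $T\gamma\ge1$, no method beats random guessing with any number of labels independent of the input dimension. If $T\gamma<1$, contrastive learning does. For $K\ge3$ and $T\ge4$ we also find the minimax error up to absolute constants. It is $\min\{1,\sqrt{T\gamma}+KT/m\}$ for methods that pre-train on positive pairs, and $\min\{1,T\gamma+K\log T/m\}$ for methods with unlimited views and computation.

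## 1 Introduction

A pre-trained representation should be *universal*, so that many downstream tasks can use it. It should also be *label efficient*, so that each task needs few labels. Shi et al. (2023) showed experimentally that these goals conflict in contrastive learning: adding datasets to pre-training raises the average accuracy and lowers the accuracy on the original target. In a linear model, their risk bound for a mixture of $T$ tasks can be $\sqrt T$ times their bound for a single task. This suggests that universality costs a factor $T$ in labels.

A comparison of upper bounds does not show that any cost is necessary. In fact, their labels are noiseless linear functions of $r$ Gaussian features. So $r$ labels determine the target on either representation, provided no feature gets weight zero. Shi et al. ask what happens beyond linear data, whether other self-supervised methods have the same trade-off, and whether it can be overcome.

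In this work we answer minimax versions of these questions. We assume that every task is *easy on its own*: the transformations preserve its $K$ clusters, and any feature within a cluster has correlation at most $\gamma$ across two views. We place no restriction on the encoder, the loss, or the downstream learner. The resulting errors with $m$ labels, for $K\ge3$ and $T\ge4$, are as follows.

| Unlimited pre-training data | Worst-case downstream error |
|---|---|
| The target task alone | $O(K/m)$ |
| $T$ tasks, with task identifiers | $O((K+\log T)/m)$ |
| $T$ pooled tasks, unlimited views | $\Theta(\min\{1,\ T\gamma+K\log T/m\})$ |
| $T$ pooled tasks, positive pairs | $\Theta(\min\{1,\ \sqrt{T\gamma}+KT/m\})$ |

The first two rows do not depend on $\gamma$. The last two contain a term that does not decrease with $m$. Hence pooling can cost more than any factor depending on $T$. To get below this term, the number of labels must grow with the input dimension.

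We make three contributions:

- We prove that pooled pre-training can beat random guessing, uniformly over input spaces, if and only if $T\gamma<1$. The negative part holds already for two tasks, and it covers fine-tuning with contrastive regularization (Section 2.1).
- We find the minimax error for methods that use positive pairs. The factor $T$ in labels is necessary in this model, and whitened contrastive learning gives an optimal representation (Section 2.2).
- We find the minimax error with unlimited views. More views improve $\sqrt{T\gamma}$ to $T\gamma$ and improve $T$ to $\log T$, and no method does better (Section 2.3).

**Related Work on Analysis of Contrastive Learning.** Arora et al. (2019) study latent classes with conditionally independent views, which is the case $\gamma=0$. HaoChen et al. (2021) relate contrastive learning to the top eigenfunctions of the positive-pair graph. Johnson et al. (2023), Zhai et al. (2024) and Luthra et al. (2026) describe which targets these eigenfunctions capture. Our Proposition 2.3 uses this spectral viewpoint.

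Their small-error guarantees need a target that is nearly invariant under the pre-training pairs or aligned with the top eigenspace. Our target may be invariant on only a $1/T$ share of the data. HaoChen et al. (2022) and Shen et al. (2022) treat several domains with common classes, whereas our tasks may overlap and conflict arbitrarily. Shidani et al. (2024) design objectives with more than two views and find them beneficial in experiments. Our rates prove a separation between many views and all pair-based objectives.

**Related Work on Lower Bounds.** Dimension arguments give lower bounds for linear predictors on a fixed representation (see Hsu, 2025), but they do not cover fine-tuning. Saunshi et al. (2022) show that analyses without inductive biases become vacuous when augmentations barely overlap. That obstacle is absent from each of our tasks, and our lower bounds arise only from pooling. Hanneke and Kpotufe (2022) and Hanneke and Xu (2026) prove limits on combining *labeled* sources. Vandermeulen and Scott (2019) show that a mixture of $n$ distributions is identified by groups of $2n-1$ samples. Here the number of hidden values is unbounded, and the issue is which of them belong to the same task. We know of no earlier statement of the threshold or of the two rates.

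## 2 Theoretical Analysis

Section 2.1 identifies when universality is possible at all. Sections 2.2 and 2.3 give its cost with two views and with many views. All proofs are in the appendix.

**Hidden Representation Data Model.** As in Shi et al. (2023), an input is $x=g(z_R,z_U)$. Views of the same example share $z_R$ and use independent copies of $z_U$. We write $z=z_R$ and let $P_z$ be the distribution of a view given $z$. The input space $\mathcal X$ is finite but arbitrarily large. Since $g$ is unrestricted, any finite family of distributions $P_z$ on $\mathcal X$ can occur.

A *task* is a finitely supported distribution $\mu$ of $z$ together with a labeling $y:\mathcal X\to\{\pm1\}$. Write $Ph=\mathbb E_{x\sim P}h(x)$. For $0\le\gamma<1$, call the task *$(K,\gamma)$-clustered* if the support of its inputs splits into at most $K$ clusters such that:

- **(C1)** Each $P_z$ is supported in one cluster $C$, and we then write $z\in C$. The label is constant on each cluster.
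- **(C2)** For each cluster $C$ and each $h:\mathcal X\to\mathbb R$,
$$\operatorname{Var}(P_zh\mid z\in C)\le\gamma\operatorname{Var}_{P_C}(h),\qquad\text{where } P_C:=\mathbb E[P_z\mid z\in C].$$

We write $\pi_C=\mu(z\in C)$. The left side of (C2) is the nonlinear PCA objective in Theorem 2.1 of Shi et al., restricted to a cluster. If $z_R$ takes $K$ values in the task and can be recovered from $x$, as in their assumption (A1), then $\gamma=0$. Positive $\gamma$ allows the views to share some incidental information. We assume nothing about how different tasks relate. In particular, we do not assume (A1) for the mixture.

**Pooled Pre-training.** An *instance* consists of $T$ tasks $(\mu_t,y_t)$ on the same $\mathcal X$, each $(K,\gamma)$-clustered. The distribution of $v$ views from the even mixture is
$$M_v=\frac1T\sum_{t=1}^T\mathbb E_{z\sim\mu_t}P_z^{\otimes v}.$$
Let $p_t$ be the input distribution of task $t$, and let $p=M_1$.

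A *$v$-view method* knows $K,T,\gamma$ and $M_v$. It receives $m$ independent labeled inputs from one task and outputs a classifier, possibly at random. For $v=\infty$ it knows every $M_v$. The case $v=2$ includes every population loss built from positive pairs and independent negatives. Define
$$\mathcal E_v(m)=\sup_{\mathcal X}\ \inf_{v\text{-view methods}}\ \sup_{\text{instances}}\ \frac1T\sum_{t=1}^T\mathbb E[\text{classification error on task }t].$$
Random guessing gives $\mathcal E_v(m)\le1/2$. Our lower bounds hold for this average, and our upper bounds hold for each task separately.

**Two Baselines.** Since $\gamma<1$, the clusters of a task are the connected components of its own positive-pair graph. Pre-training on that task therefore finds them. Memorizing one label per cluster then has error at most $\sum_C\pi_C(1-\pi_C)^m\le K/m$.

If the mixture comes with task identifiers, the same step leaves at most $T2^K$ candidate classifiers. The error is then $O((K+\log T)/m)$.

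### 2.1 When Is Universality Possible?

**Theorem 2.1.** *Let $K,T\ge2$ and $2\le v\le\infty$.*

1. *If $T\gamma\ge1$, then $\mathcal E_v(m)=1/2$ for every $m$.*
2. *If $T\gamma<1$, then $\lim_{m\to\infty}\mathcal E_v(m)\le\frac12\sqrt{T\gamma}<\frac12$.*

A feature that one task always preserves is preserved at least a $1/T$ fraction of the time in the pool. Once incidental features are preserved equally often, the two kinds can become indistinguishable.

**Pooling Can Hide Every Task.** Let $\mathcal X=\{\pm1\}^{d\times T}$. A hidden value is $z=(a_i,b_i)_{i\in[d]}$ with $a_i\in[T]$ and $b_i\in\{\pm1\}$. A view has $x_{i,a_i}=b_i$ for every $i$, and its other entries are uniform. Thus the transformation keeps one entry in each row and resamples the rest.

Fix a secret row $\xi\in[d]$. In task $t$, the value $z$ is uniform conditioned on $a_\xi=t$, and the label is $x_{\xi,t}$.

**Proposition 2.2.** *These tasks are $(2,1/T)$-clustered, and the pooled distribution of $z$ does not depend on $\xi$. Let $\xi$ be uniform. Even if each labeled example comes with its hidden value $z$, every method has expected error at least*
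$$\frac12-\frac12\sqrt{(2T)^m/d}$$
*on every task. If $T$ is a power of two, there are tasks with the same properties for $d=2^n$ whose inputs have only $T(n+1)$ bits.*

A learner that knows $z$ can generate any number of views of its labeled examples. So the bound covers fine-tuning with contrastive regularization. Further unlabeled examples from the target simply count toward $m$.

Taking $T=2$ gives two tasks that each need *one* label after task-specific pre-training. After pooled pre-training, each needs a number of labels linear in the input length to reach error $1/4$.

**Contrastive Learning Reaches the Threshold.** We use the contrastive loss of Shi et al. with $\ell(t)=-t$, together with a whitening constraint. For $k=\min\{KT,|\operatorname{supp}p|\}$, consider
$$\min_{\phi:\mathcal X\to\mathbb R^k}\ -\mathbb E\big[\phi(x)^\top(\phi(x^+)-\phi(x^-))\big]\quad\text{subject to}\quad\mathbb E_p[\phi\phi^\top]=I,\tag{1}$$
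where $(x,x^+)\sim M_2$ and $x^-\sim p$ is independent.

**Proposition 2.3.** *Let $\phi$ minimize (1), and let $V$ be the span of its coordinates and the constant function. For every task $t$, the function $u_t=y_tp_t/p$ is within distance $\sqrt{T\gamma}$ of $V$ in $L^2(p)$. Consequently, some linear probe on $\phi$ with a bias term has error at most $\sqrt{T\gamma}$ on task $t$.*

A histogram classifier on the same representation gains the factor $1/2$ in Theorem 2.1.

### 2.2 Analyzing the Trade-Off: Positive Pairs

**Theorem 2.4.** *For $K\ge3$, $T\ge4$, $0\le\gamma<1$ and $m\ge1$,*
$$\mathcal E_2(m)=\Theta\Big(\min\Big\{1,\ \sqrt{T\gamma}+\frac{KT}{m}\Big\}\Big),$$
*with absolute constants.*

The upper bound uses (1), followed by an optimal learner that competes with the class of linear probes. So no pair-based loss or architecture improves on this representation by more than a constant in the worst case.

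**Why a Square Root Appears.** Suppose a task puts mass $\eta$ on a region whose labels we want to hide. Pairs with one view in the region can be canceled by a second task with the opposite labels there. Pairs with both views in the region have pooled weight only $\eta^2/T$. Incidental correlations of size $\gamma$ in the remaining tasks can cancel these too. This allows $\eta\approx\sqrt{T\gamma}$.

### 2.3 Improving the Trade-Off: More Views

Given $M_v$, choose *any* instance with the same $K,T,\gamma$ and the same $M_v$. Define
$$\phi(x)=\big(P_{C'}(x)\big)_{C'},\tag{2}$$
where $C'$ runs over the at most $KT$ clusters of its tasks. The chosen instance need not be the true one. We show that most true clusters are nevertheless close to a chosen cluster in Hellinger distance.

**Proposition 2.5.** *Let $2\le v<\infty$. For every task, some linear probe on (2) with at most $K$ nonzero weights has error at most*
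$$272\,T\gamma+\frac{80\ln(KT)}{v}.$$

Such probes have VC dimension $O(K\log T)$. So when $T\gamma\le\varepsilon$, error $O(\varepsilon)$ is attainable with $O(\log(KT)/\varepsilon)$ views and $O(K\log T/\varepsilon)$ labels. We do not claim that (2) can be computed efficiently.

**Theorem 2.6.** *For $K\ge3$, $T\ge4$, $0\le\gamma<1$ and $m\ge1$,*
$$\mathcal E_\infty(m)=\Theta\Big(\min\Big\{1,\ T\gamma+\frac{K\log T}{m}\Big\}\Big),$$
*with absolute constants. The lower bound also holds for methods that are given the pooled distribution of $P_z$.*

## 3 Conclusion and Future Work

For clustered tasks pooled without identifiers, we have determined the worst-case trade-off between universality and label efficiency, both with two views and with unlimited views. The threshold $T\gamma=1$ applies to all methods. Below it, positive pairs incur an extra cost that more views remove. Our results concern population data, and particular distributions may be easier. Three questions remain. (1) What is the exact rate for each finite $v>2$? (2) Does an efficiently optimizable loss attain Theorem 2.6? (3) How much unlabeled data is needed for natural encoder classes?

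# Appendix

Each lower bound uses instances indexed by a uniformly random secret $\xi$, with pre-training data that do not depend on $\xi$. We bound the error averaged over $\xi$, allowing the learner to know the index of its task. The worst-case error is at least this average.

## A Proofs for Section 2.1

### A.1 Proof of Proposition 2.2

Fourier analysis of masking on the cube is standard (e.g., Zhai et al., 2024). The version with short inputs is a derandomization in the spirit of Barak et al. (2012).

**The tasks are clustered.** The events $\{a_\xi=t\}$ partition the hidden values into $T$ equally likely parts. Hence the pooled $z$ is uniform.

Task $t$ has the two clusters $\{x_{\xi,t}=\pm1\}$, and $P_C$ is uniform on each. The characters $\chi_A(x)=\prod_{(i,s)\in A}x_{i,s}$ with $(\xi,t)\notin A$ form an orthonormal basis of $L^2(P_C)$. They satisfy
$$P_z\chi_A=\mathbf 1[\text{all entries of }A\text{ are kept}]\prod_{(i,s)\in A}b_i .$$
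If two distinct sets are both kept, their symmetric difference is a nonempty set of kept entries outside row $\xi$. The product of the corresponding $b_i$ has mean zero. So the functions $z\mapsto P_z\chi_A$ are orthogonal given $z\in C$. A nonempty $A$ is kept with probability at most $1/T$. Expanding $h$ in this basis proves (C2) with $\gamma=1/T$.

**The error is large.** Let the examples be $(z^j,x^j,y^j)$ for $j\in[m]$. Their likelihood is the same for all values of $\xi$ in
$$I=\{i:\ a_i^j=t\text{ and }b_i^j=y^j\text{ for all }j\},$$
and is zero otherwise. Thus the posterior of $\xi$ is uniform on $I$.

The test input $x$ is uniform whatever $\xi$ is, and the entries in its column $t$ are orthonormal. So any prediction $\hat y$ satisfies
$$\mathbb E[\hat y\,x_{\xi,t}]\le\mathbb E\Big|\frac1{|I|}\sum_{i\in I}x_{i,t}\Big|\le\sqrt{\mathbb E[1/|I|]}.\tag{3}$$

The joint distribution of $(\xi,z^1,\dots,z^m)$ has density $T^m\mathbf 1[a^j_\xi=t\ \forall j]$ with respect to a uniform $\xi$ and independent pooled values $z^j$. Fix the $z^j$. The rows with $a_i^j=t$ for all $j$ fall into at most $2^m$ groups according to $(b_i^j)_j$, and $I$ is the group containing $\xi$. Summing $1/|I|$ over the rows of a group gives $1$. Therefore $\mathbb E[1/|I|]\le(2T)^m/d$. The error equals $\frac12(1-\mathbb E[\hat y\,x_{\xi,t}])$, which gives the bound.

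**Short inputs.** Identify the rows with $\mathbb F_2^n$ and the columns with $\mathbb F_2^{\log_2T}$. Restrict each column of $x$ to the form $i\mapsto(-1)^{f(i)}$ with $f$ affine. Such an input is described by $T(n+1)$ bits.

To draw a pooled $z$, take a uniform affine map $i\mapsto a_i$ and an independent uniform input $x$, and set $b_i=x_{i,a_i}$. Let $P_z$ be uniform on the inputs with these kept entries. Define the tasks as before. We still have $\Pr[a_i=t]=1/T$, and the entries of a column are still orthonormal. So the error bound is unchanged, and it remains to check (C2).

The inputs form a group. For a character $\chi$, the value $P_z\chi$ is $\chi(x)$ if the kept entries determine $\chi$, and is zero otherwise. Whether they do depends only on $a$. Given $a$ and the cluster, $x$ is uniform on the cluster. Hence characters that are orthogonal on the cluster have orthogonal images. It now suffices to show that every $\chi\notin\{1,x_{\xi,t}\}$ is determined with probability at most $1/T$.

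A character is a product of one factor per column, and it is determined only if every factor is. Our $\chi$ has a nontrivial factor other than $x_{\xi,t}$, say in column $s$. The kept rows of this column form an affine subspace or the empty set. There are two cases.

- The factor is $x_{i,s}$. It is determined only if $a_i=s$.
- The factor is $x_{i,s}x_{i+u,s}$ with $u\ne0$. It is determined only if the linear part of $a$ maps $u$ to zero.

Given $a_\xi=t$, the linear part of $a$ is uniform. So either event has probability at most $1/T$. ∎

### A.2 Proof of Proposition 2.3

Work in $L^2(p)$, and define the positive semidefinite operator $A$ by
$$\langle h,Ah'\rangle=\mathbb E[h(x)h'(x^+)]=\frac1T\sum_t\mathbb E_{\mu_t}[(P_zh)(P_zh')].$$
Suppose $P_Ch=0$ for every cluster of every task. Then (C2) gives $\mathbb E_{\mu_t}(P_zh)^2\le\gamma\,\mathbb E_{p_t}h^2$ for each $t$, and so $\langle h,Ah\rangle\le\gamma\|h\|^2$. These are at most $KT$ linear conditions. By the Courant–Fischer theorem, at most $KT$ eigenvalues of $A$ exceed $\gamma$.

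We have $A1=1$. Let $\bar Ah=Ah-\mathbb E_ph$, which replaces this eigenvalue by zero and leaves the others unchanged. Problem (1) maximizes $\sum_j\langle\phi_j,\bar A\phi_j\rangle$ over orthonormal systems. By the equality case of Ky Fan's maximum principle, an optimal span contains every eigenfunction of $\bar A$ with eigenvalue above $\gamma$. Since $V$ also contains $1$,
$$\langle e,Ae\rangle\le\gamma\|e\|^2\quad\text{for all }e\perp V.$$

Let $e$ be the component of $u_t$ orthogonal to $V$. The label is constant on the support of each $P_z$ of task $t$. Hence
$$\|e\|^2=\langle u_t,e\rangle=\mathbb E_{p_t}[y_te]\le\sqrt{\mathbb E_{\mu_t}(P_ze)^2}\le\sqrt{T\langle e,Ae\rangle}\le\sqrt{T\gamma}\,\|e\|.$$
This proves the first claim.

Wherever the probe $\operatorname{sign}(u_t-e)$ errs, we have $|u_t|\le|e|$. Since $p_t=|u_t|\,p$, its error is at most $\mathbb E_p|e|\le\sqrt{T\gamma}$. ∎

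### A.3 Proof of Theorem 2.1

Part 1 follows from Proposition 2.2 by letting $d\to\infty$.

For part 2 it suffices to take $v=2$. Let $\psi$ be the vector of an orthonormal basis of $V$, and write $u=u_t=c^\top\psi+e$ with $e\perp V$. Since $p_t\le Tp$, we have $\|c\|\le\|u\|\le\sqrt T$.

Partition the ball of radius $B$ into finitely many sets of diameter at most $\delta$. Their preimages under $\psi$ are the *cells*. The inputs outside all cells have $p_t$-mass at most $T(KT+1)/B^2$.

On a cell $G$, let $\mathbb E_G$ denote conditional expectation under $p$. The best constant label on $G$ errs on $p_t$-mass $p(G)\min\{\mathbb E_Gu_+,\mathbb E_Gu_-\}$, where $u_\pm$ are the positive and negative parts of $u$. If $\mathbb E_Gu\ge0$, then $u_-\le(u-\mathbb E_Gu)_-$, and the other case is symmetric. Therefore
$$\min\{\mathbb E_Gu_+,\mathbb E_Gu_-\}\le\tfrac12\mathbb E_G|u-\mathbb E_Gu|\le\tfrac12\sqrt{\mathbb E_Ge^2}+\tfrac12\delta\sqrt T.$$
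Sum over the cells and apply Jensen's inequality and Proposition 2.3. Some labeling of the cells then has error at most
$$\tfrac12\sqrt{T\gamma}+\tfrac12\delta\sqrt T+T(KT+1)/B^2.$$
The number of labelings is bounded in terms of $K,T,B,\delta$. So empirical risk minimization approaches the best labeling as $m\to\infty$, uniformly over input spaces and instances. Let $\delta\to0$ and $B\to\infty$. ∎

## B Proofs for Section 2.2

### B.1 Lemmas on the Number of Labels

We use the main theorem of Asilis et al. (2025). Consider a binary class of VC dimension $D$, a sample size $n$, and $\delta\in(0,1)$. There is a learner that, for every distribution, has with probability at least $1-\delta$ error at most
$$2.1\,\tau+O\Big(\sqrt{\tau(D+\ln(1/\delta))/n}+(D+\ln(1/\delta))/n\Big),$$
where $\tau$ is the best error in the class. We need a version in expectation.

**Lemma B.1.** *A class of VC dimension at most $D$, where $D\ge1$, has a learner with expected error $O(\tau+D/m)$.*

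*Proof.* Assume $m\ge2$, and take two disjoint samples of size $n=\lfloor m/2\rfloor$. On the first, run the learner above with $\delta=e^{-j}$ for each $j\ge1$. Let $\varepsilon_j$ be the error of the $j$-th output, and let $N_j$ be its number of mistakes on the second sample. Return the output $\hat\jmath$ that minimizes $N_j+j$.

Let $j^*$ be the first index whose guarantee holds. Then $\Pr[j^*>j]\le e^{-j}$. So $\mathbb Ej^*=O(1)$ and $\mathbb E\varepsilon_{j^*}=O(\tau+D/n)$.

With $c=1-1/e$, we have $\mathbb E\,e^{cn\varepsilon_j-N_j}\le1$ for each $j$. Since $\sum_je^{-j}\le1$, Jensen's inequality gives $\mathbb E\sup_j(cn\varepsilon_j-N_j-j)\le0$. Hence
$$cn\,\mathbb E\varepsilon_{\hat\jmath}\le\mathbb E[N_{\hat\jmath}+\hat\jmath]\le\mathbb E[N_{j^*}+j^*]=n\,\mathbb E\varepsilon_{j^*}+O(1).\qquad∎$$

**Lemma B.2.** *For $K\ge3$ and $T\ge4$, even when $\gamma=0$,*
$$\mathcal E_2(m)=\Omega(\min\{1,KT/m\}),\qquad\mathcal E_\infty(m)=\Omega(\min\{1,K\log T/m\}).$$

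*Proof.* Let $n$ be the largest power of two not exceeding $T$, and let $L=\lfloor(K-1)/2\rfloor\ge K/4$. Choose vectors $s^1,\dots,s^n\in\{\pm1\}^J$ as follows.

- For $v=2$, take the rows of a Hadamard matrix, with $J=n$.
- For $v=\infty$, take all sign vectors, with $J=\log_2n$.

Let $\mathcal X=\{o\}\cup([L]\times[J]\times\{\pm1\})$. The secret is $\xi\in\{\pm1\}^{L\times J}$. Put $\eta=\min\{1,LJ/(2m)\}$.

In task $t\le n$, with probability $1-\eta$ we have $P_z=\delta_o$ and label $+1$. Otherwise $z=(l,\sigma)$ is uniform on $[L]\times\{\pm1\}$, the label is $\sigma$, and $P_z$ is uniform on
$$\{(l,j,\sigma\xi_{lj}s^t_j):j\in[J]\}.$$
The remaining tasks are concentrated on $o$. All tasks are $(K,0)$-clustered.

In the Hadamard case, distinct columns are orthogonal. So the signs $\sigma\xi_{lj}s_j^t$, $j\in[J]$, are pairwise independent and uniform when $(t,\sigma)$ is uniform. Thus $M_2$ does not depend on $\xi$. In the other case these signs are jointly uniform, so the pooled distribution of $P_z$ does not depend on $\xi$.

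In task $t\le n$, the input distribution does not depend on $\xi$, and $(l,j,b)$ has label $b\,\xi_{lj}s_j^t$. If $(l,j)$ is absent from the sample, this label is a fair coin. So the error is at least $\frac\eta2(1-\frac{\eta}{LJ})^m\ge\eta/4$ on more than half of the tasks. ∎

### B.2 The Square-Root Lower Bound

**Lemma B.3.** *If $K\ge2$, $T\ge4$ and $0<\gamma\le1/T$, then $\mathcal E_2(m)\ge\sqrt{T\gamma}/32$ for every $m$.*

*Proof.* Let $n=2^j$ be the largest power of two not exceeding $T/4+1$. Then $n\ge2$ and $T/8\le2(n-1)\le T/2$. Set
$$T'=T-2(n-1),\qquad\eta=\sqrt{T'\gamma/2},$$
so that $\sqrt{T\gamma}/2\le\eta<1$.

Let $W=[N]\times\mathbb F_2^j$ have the uniform distribution $U$, and let $\mathcal X=\{o_+,o_-\}\cup W$. The secret is $\xi\in(\mathbb F_2^j)^N$. The *color* of $(i,b)\in W$ is $b+\xi_i$, so each color has $N$ points. Let $J(x,x')$ indicate that $x$ and $x'$ have the same color. For $s\in\mathbb F_2^j\setminus\{0\}$, let $f_s(i,b)=(-1)^{s\cdot(b+\xi_i)}$. Then
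$$\sum_{s\ne0}f_s(x)f_s(x')=nJ(x,x')-1.$$

*Hidden tasks.* There is one task for each $s\ne0$ and $\epsilon\in\{\pm1\}$. Its hidden value is a uniform sign $\sigma$, which is also the label, and
$$P_\sigma=(1-\eta)\delta_{o_\sigma}+\eta(1+\epsilon\sigma f_s)U.$$
These $2(n-1)$ tasks are $(2,0)$-clustered. Add their pair distributions. Outside $W\times W$, the terms involving $f_s$ cancel between the two values of $\epsilon$. On $W\times W$, the sum is
$$2\eta^2\sum_{s\ne0}(1+f_s\otimes f_s)\,U^{\otimes2}=2\eta^2(n-2+nJ)\,U^{\otimes2}.\tag{4}$$

*Covering tasks.* Each of the other $T'$ tasks has the single cluster $W$, with label $+1$. With probability $1-n\gamma$, we have $P_z=U$. Otherwise, choose one uniform point of each color independently, and let $P_z$ be uniform on these $n$ points. Then $P_C=U$ and
$$\operatorname{Var}(P_zh)=\frac{n\gamma}{n^2}\sum_{\text{colors }c}\operatorname{Var}_U(h\mid c)\le\gamma\operatorname{Var}_U(h).$$
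So these tasks are $(1,\gamma)$-clustered. Each has the pair distribution
$$(1-n\gamma J)\,U^{\otimes2}+\gamma\Delta,\tag{5}$$
where $\Delta$ is the distribution of $(x,x)$ for $x\sim U$.

By (4) and (5), the total coefficient of $J$ is $2\eta^2n-T'n\gamma=0$. Therefore $M_2$ does not depend on $\xi$.

In a hidden task, the input distribution does not depend on $\xi$. The label of $(i,b)$ is a fair coin unless the sample contains a point with first coordinate $i$. Thus the error is at least $\frac\eta2(1-1/N)^m$ on at least $T/8$ tasks. Let $N\to\infty$. ∎

### B.3 Proof of Theorem 2.4

Linear probes with a bias term on a minimizer of (1) have VC dimension at most $KT+1$. Proposition 2.3 and Lemma B.1 give the upper bound.

If $T\gamma\ge1$, the lower bound follows from Theorem 2.1. Otherwise, take the larger of the bounds in Lemmas B.2 and B.3. ∎

## C Proofs for Section 2.3

For nonnegative measures, write $H^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. This is jointly convex and homogeneous of degree one. For probability distributions it is at most each of $2$, $\mathrm{KL}(P\|Q)$ and $\chi^2(P\|Q)$.

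### C.1 A Lemma on Reweighting a Task

The next lemma says that reweighting the $v$-tuples of a clustered task barely changes the distribution of one view inside a cluster. Its first step is a classical entropy argument (Csiszár, 1984; Raz, 1998).

**Lemma C.1.** *Let $M=\mathbb E_\mu P_z^{\otimes v}$ for a $(K,\gamma)$-clustered task. Let $\mathcal F$ be a family of at most $K$ disjoint subsets of $\mathcal X$. Let $0\le\omega\le M$ be a permutation-invariant measure of mass $\theta>0$, supported on $\bigcup_{F\in\mathcal F}F^v$.*

*Put $w_{C,F}=\omega((C\cap F)^v)$. When this is positive, let $Q_{C,F}$ be the distribution of the first view under $\omega$ conditioned on $(C\cap F)^v$. Then*
$$\sum_{C,F}w_{C,F}\,H^2(Q_{C,F},P_C)\le34\gamma+\frac{10}{v}\,\theta\ln\frac K\theta.$$

*Proof.* Pad $\mathcal F$ with empty sets so that it has $K$ members. Terms of zero mass are omitted below. Define
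$$\omega_{z,F}=\frac{\omega}{M}\,\mathbf 1_{F^v}\,P_z^{\otimes v},$$
and let $a_F(z)$ be its mass. Then $a_F(z)\le P_z(F)^v$. Only $z\in C$ contribute to $M$ on $C^v$. So $\mathbb E_\mu[\mathbf 1_{z\in C}\,\omega_{z,F}]$ is the restriction of $\omega$ to $(C\cap F)^v$. In particular, $w_{C,F}=\mathbb E_\mu[\mathbf 1_{z\in C}\,a_F]$ and $\sum_F\mathbb E_\mu a_F=\theta$. By concavity,
$$\Lambda:=\sum_F\mathbb E_\mu\Big[a_F\ln\frac1{a_F}\Big]\le\theta\ln\frac K\theta.$$

*Step 1: the effect on one view.* The distribution $\omega_{z,F}/a_F(z)$ has density at most $1/a_F(z)$ with respect to $P_z^{\otimes v}$. Its $v$ marginals all equal some $Q_{z,F}$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Hence
$$v\,\mathrm{KL}(Q_{z,F}\|P_z)\le\ln(1/a_F(z)).$$
Let $R_{C,F}=\mathbb E_\mu[\mathbf 1_{z\in C}\,a_FP_z]/w_{C,F}$. The distribution $Q_{C,F}$ is the same average of the $Q_{z,F}$. By joint convexity,
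$$\sum_{C,F}w_{C,F}H^2(Q_{C,F},R_{C,F})\le\Lambda/v.\tag{6}$$

*Step 2: pairs with $P_C(F)>1/2$.* Take $h=R_{C,F}/P_C$. Both $R_{C,F}h-P_Ch$ and $\operatorname{Var}_{P_C}(h)$ equal $\kappa:=\chi^2(R_{C,F}\|P_C)$. Jensen's inequality, the bound $a_F\le1$ and (C2) give
$$w_{C,F}\,\kappa^2\le\mathbb E_\mu\big[\mathbf 1_{z\in C}\,a_F\,(P_zh-P_Ch)^2\big]\le\gamma\pi_C\,\kappa.$$
Hence $w_{C,F}H^2(R_{C,F},P_C)\le\gamma\pi_C$. Each $C$ has at most one $F$ with $P_C(F)>1/2$. By (6) and the triangle inequality for $H$, these pairs contribute at most $2\gamma+2\Lambda/v$.

*Step 3: pairs with $P_C(F)\le1/2$.* We bound their total weight. Chebyshev's inequality and (C2) with $h=\mathbf 1_F$ give
$$\mu\big(z\in C,\ P_z(F)>3/4\big)\le16\gamma\,\pi_CP_C(F).$$
These terms sum to at most $16\gamma$, because the sets $F$ are disjoint.

If instead $P_z(F)\le3/4$, then $\ln(1/a_F)\ge v\ln(4/3)\ge v/4$. So $a_F\le\frac4va_F\ln(1/a_F)$. The total weight of these pairs is therefore at most $16\gamma+4\Lambda/v$. Since $H^2\le2$, they contribute at most $32\gamma+8\Lambda/v$.

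Adding Steps 2 and 3 proves the lemma. ∎

### C.2 Proof of Proposition 2.5

Let $M$ be the $v$-view distribution of the target task. Let $M'_1,\dots,M'_T$ be those of the chosen tasks. The pooled distributions agree, so $M\le\sum_sM'_s$. Define
$$\omega_s=\frac{M\,M'_s}{\sum_{s'}M'_{s'}},$$
with $0/0=0$. These measures are permutation invariant, and
$$\omega_s\le M,\qquad\omega_s\le M'_s,\qquad\sum_s\omega_s=M.$$
Their masses $\theta_s$ sum to one, so $\sum_s\theta_s\ln(K/\theta_s)\le\ln(KT)$.

For each $s$ with $\theta_s>0$, apply Lemma C.1 to $\omega_s$ twice. First use the target task, with $\mathcal F$ the clusters $C'$ of the chosen task $s$. Then use the chosen task, with $\mathcal F$ the target clusters $C$. Both applications have the same weights $w^s_{C,C'}$ and the same distributions $Q_{C,C'}$. By the triangle inequality,
$$\sum_s\sum_{C,C'}w^s_{C,C'}H^2(P_C,P_{C'})\le136\,T\gamma+\frac{40\ln(KT)}v=:\beta.$$
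Since $\sum_{s,C'}w^s_{C,C'}=\pi_C$, we can pick a chosen cluster $C'(C)$ for each $C$ with
$$\sum_C\pi_CH^2(P_C,P_{C'(C)})\le\beta.$$

Define
$$q_\pm=\sum_{C\text{ with label }\pm1}\pi_CP_C,\qquad\hat q_\pm=\sum_{C\text{ with label }\pm1}\pi_CP_{C'(C)}.$$
By convexity and homogeneity, $H^2(q_+,\hat q_+)+H^2(q_-,\hat q_-)\le\beta$. The classifier $\operatorname{sign}(\hat q_+-\hat q_-)$ is a linear probe on (2) with at most $K$ nonzero weights.

Suppose it errs at an input with label $+1$. There $q_-=0$ and $\hat q_-\ge\hat q_+$. So this input contributes at least
$$\big(\sqrt{q_+}-\sqrt{\hat q_+}\big)^2+\hat q_+\ge q_+/2$$
to $H^2(q_+,\hat q_+)+H^2(q_-,\hat q_-)$. The other label is symmetric. Hence the error is at most $2\beta$. ∎

### C.3 Proof of Theorem 2.6

**Upper bound.** On $n\ge K$ points, the $K$-sparse probes in dimension at most $KT$ realize at most
$$\binom{KT}{K}(en/K)^K\le(e^2Tn/K)^K$$
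labelings. Their VC dimension is therefore $O(K\log T)$. Apply Proposition 2.5 with $v=m+1$, and then Lemma B.1. Since $\ln(KT)=O(K\log T)$, the expected error is $O(T\gamma+K\log T/m)$.

**Lower bound.** By Proposition 2.2 and Lemma B.2, it remains to prove $\mathcal E_\infty(m)=\Omega(T\gamma)$ for $0<\gamma<1/T$. We dilute the example of Proposition 2.2.

Let $n=\lfloor T/2\rfloor$ and $\eta=n\gamma$, and let $\mathcal X=\{o_+,o_-\}\cup\{\pm1\}^{d\times n}$. Write $B_{a,b}$ for the view distribution of that example with $n$ columns. A hidden value is now $z=(\sigma,a,b)$ with $\sigma\in\{\pm1\}$, and
$$P_z=(1-\eta)\delta_{o_\sigma}+\eta B_{a,b}.$$
The secret is a row $\xi$. For $(s,\epsilon)\in[n]\times\{\pm1\}$, task $(s,\epsilon)$ draws $z$ uniformly conditioned on $a_\xi=s$ and $b_\xi=\epsilon\sigma$. Its label is $\sigma$. These $2n$ tasks pool to the uniform distribution of $z$. If $T$ is odd, add one task concentrated on $o_+$.

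The clusters of task $(s,\epsilon)$ are $\{o_\sigma\}\cup\{x:x_{\xi,s}=\epsilon\sigma\}$. Let $U_C$ be uniform on the half-cube contained in the cluster $C$. Proposition 2.2 and the law of total variance give
$$\operatorname{Var}(P_zh\mid z\in C)\le\frac{\eta^2}{n}\operatorname{Var}_{U_C}(h)\le\frac\eta n\operatorname{Var}_{P_C}(h).$$
Thus the tasks are $(2,\gamma)$-clustered.

Reveal the hidden values of the labeled examples. The posterior of $\xi$ is uniform on the set $I$ of rows with $(a_i,b_i)=(s,\epsilon\sigma)$ in every example. The change of measure in Appendix A.1 now has density $(2n)^m\mathbf 1[\xi\in I]$, and gives $\mathbb E[1/|I|]\le(2n)^m/d$.

With probability $\eta$, the test input is uniform on the cube and has label $\epsilon x_{\xi,s}$. By (3), the error on each of the $2n$ tasks is at least
$$\frac\eta2\Big(1-\sqrt{(2n)^m/d}\Big).$$
Letting $d\to\infty$ and averaging over the tasks gives $\mathcal E_\infty(m)\ge n^2\gamma/T\ge T\gamma/9$.

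In all three constructions used for this theorem, the pooled distribution of $P_z$ does not depend on the secret. So the lower bound also holds when that distribution is given. ∎
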